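# Optimal estimation of density-weighted average derivative from divided samples by orthogonal series method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of size $N$ is divided equally among several sites, and the density-weighted average derivative is to be estimated with $b$ bits of communication per site. The regressor is $d$-dimensional and compactly supported. The regression function and the density have known Hölder orders $1\le\alpha\le\beta$ with $\alpha+\beta>2+d/2$. For $b$ at least a power of $\log N$, we find the minimax risk up to logarithmic factors when the sites talk privately to a centre. With shared randomness, one message per site is as good as unlimited interaction. If $\beta\ge1+d/2$, we also find the risk when all messages are public, and then two rounds are as good as any number. Randomly thinned orthogonal series attain both rates. Efficient estimation can require a power of $N$ bits per site in the first model and only a power of $\log N$ in the second.

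*Keywords:* Density-weighted average derivative; Orthogonal series method; Communication constraints; Minimax rate; Asymptotic efficiency

## 1. Introduction

Average derivatives were developed by Stoker (1986), Härdle and Stoker (1989) and Powell et al. (1989) as a direct way to estimate the coefficients of index models.

Let $W_t=(X_t,Y_t)$, $1\le t\le N$, be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has density $f$ and $E(Y|X)=g(X)$. For functions of $x$, a prime denotes the derivative in the first coordinate. The quantity to be estimated is
$$\delta=E[f(X)g'(X)].$$
If $g(x)=F(x^\top\vartheta)$, the $d$ quantities of this kind form a vector proportional to $\vartheta$.

Powell et al. (1989) used a kernel estimator, which compares all pairs of observations. Prakasa Rao (1995) proposed an orthogonal series estimator and proved its consistency. His estimator depends on the data only through a list of sums, so it can be computed even if the observations are kept at different sites and cannot be pooled. We ask how much of this list has to be exchanged, and whether any other method can manage with less.

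Suppose there are $M$ sites with $n\ge2$ observations each, so that $N=Mn$. All parties share a random seed independent of the data. We consider two standard models.

*Model 1 (private lines).* A centre without data holds a conversation of $b$ bits with each site, both directions being counted. A site acts on its own data, its own conversation and the seed. The centre acts on all the conversations and the seed.

*Model 2 (public board).* The sites write a total of $Mb$ bits on a board that everyone can read free of charge. The board and the seed determine who writes next.

The number of rounds is unrestricted in both models. The estimate is a function of the seed and the transcript $\Pi$. Every protocol of Model 1 can be run in Model 2.

We work under the following conditions. Hölder order 1 means Lipschitz, and $L$ is a sufficiently large constant.

(A1) $f$ vanishes outside $[-2,2]^d$, and $E(Y^2|X)\le L$.

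(A2) $g$ and $f$ have Hölder norms at most $L$ on $\mathbb R^d$, of orders $\alpha$ and $\beta$ respectively, where $1\le\alpha\le\beta$ and
$$\gamma:=\alpha+\beta-1>1+d/2.$$

For the upper bound in Model 2 only, we also need

(A3) $\beta\ge1+d/2$.

This is less smoothness of $f$ than Powell et al. (1989) require. With $h=fg$, integration by parts gives
$$\delta=-2\int hf'=2\int fh'. \tag{1.1}$$

Let $R_s(b)$ be the minimax root mean squared error in Model $s$ over the laws satisfying (A1) and (A2). Put
$$w_2(\lambda)=\lambda^{d+2}/N,\qquad w_1(\lambda)=w_2(\lambda)+\lambda^{2-2\alpha},$$
$$r_s^2(b)=\frac1N+\sup_{\lambda\ge1}\min\left\{\lambda^{-2\gamma},\ \frac{\lambda^{d+2}}{Nn},\ \frac{(\lambda^d\wedge n)\,w_s(\lambda)}{Nb}\right\}. \tag{1.2}$$
Under these conditions, Theorems 1 and 2 show that $R_s(b)$ equals $r_s(b)$ up to logarithmic factors, for all $n$, all $M$ and all $b\ge C\log^7N$.

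Call an estimator *efficient* if at each law it equals $\delta+N^{-1}\sum_t\varphi(W_t)+o_P(N^{-1/2})$, where
$$\varphi(X,Y)=2f(X)g'(X)-2\{Y-g(X)\}f'(X)-2\delta.$$
This is the expansion of the pooled kernel estimator (Powell et al., 1989; see also Newey, 1994). If $n\gg N^{(d+2)/(2\gamma)}$, averaging local estimators is efficient. If $n\ll N^{(d+2)/(2\gamma)}$, the number of bits per site needed for efficiency in Model $s$ is $1+b_s^*$ up to logarithmic factors, where
$$n_*=n\wedge N^{d/(2\gamma)},\qquad b_2^*=n_*N^{(d+2)/(2\gamma)-1},\qquad b_1^*=b_2^*+n_*^{(d+2-2\alpha)/d}. \tag{1.3}$$
For example, take $d=2$, $\alpha=1$, $\beta=4$ and $n=N^{1/4}$. Over private lines a site needs about $n$ bits, which is essentially its whole file, however many rounds are used. On a board, a power of $\log N$ bits in two rounds is enough.

Estimation of a whole density under communication constraints has been studied by Barnes et al. (2020) and Acharya et al. (2021), among others. The results closest to ours concern testing. Szabó et al. (2023) treat Gaussian models with one message per site, and Acharya et al. (2022) treat sequential protocols with one observation per site. Diakonikolas et al. (2019) allow many observations per site, but their lower bounds require that no site be revisited, and they point out that the general board is beyond their method. Our lower bounds allow many observations per site together with arbitrary interaction.

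Gains from interaction are known in other settings: for $\int f^2$ under local privacy (Butucea et al., 2023), in high-dimensional learning (Dagan and Feldman, 2020), and when the variables rather than the observations are divided (Liu, 2021).

Below, $C$ and $c$ are positive constants depending only on $d,\alpha,\beta,L$, and $N$ exceeds such a constant. We write $\|Z\|^2=EZ^2$.

## 2. Accuracy of the estimators

Let $\{e_l\}$ be a tensor product Daubechies basis of regularity greater than $\beta$. Let $\Lambda_j$ index its members of level $j\ge0$ whose supports meet $[-2,2]^d$, with the scaling functions included in $\Lambda_0$. Write $\lambda=2^j$. Then $|\Lambda_j|\le C\lambda^d$, each support has volume at most $C\lambda^{-d}$, and each point lies in at most $C$ supports of a given level. Also $|e_l|\le C\lambda^{d/2}$ and $|e_l'|\le C\lambda^{1+d/2}$.

Put $a_l=Ee_l(X)$ and $c_l=E[Ye_l'(X)]=-\int h'e_l$. The usual coefficient bounds (Meyer, 1992) and (A1) give, for $l\in\Lambda_j$,
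$$|a_l|\le C\lambda^{-\beta-d/2},\quad |c_l|\le C\lambda^{1-\alpha-d/2},\quad \|e_l(X)\|\le C,\quad \|Ye_l'(X)\|\le C\lambda. \tag{2.1}$$
By (1.1) and Parseval's identity,
$$\delta=-2\sum_j\delta_j,\qquad \delta_j=\sum_{l\in\Lambda_j}a_lc_l,\qquad |\delta_j|\le C\lambda^{-\gamma}. \tag{2.2}$$

Fix a target accuracy $r\ge(N\log N)^{-1/2}$ and discard the levels with $\lambda^{-\gamma}\le r$. At most $C\log N$ levels $j\le J$ remain. Call such a level *coarse* if $\lambda^{d+2}\le Nnr^2$, and *fine* otherwise. Since $d+2<2\gamma$, a fine level satisfies
$$n\le\lambda^{d+2}\log N,\qquad \lambda^{d+2}\log^3N\le N. \tag{2.3}$$
In Model $s$, choose $q$ so that
$$q\ge\log^5N\cdot\max\left\{1,\ \max_{\text{fine levels}}\frac{(\lambda^d\wedge n)w_s(\lambda)}{Nr^2}\right\}. \tag{2.4}$$
The estimator is $\hat\delta_N=-2\sum_{j\le J}T_j$, with $T_j$ defined as follows. Let
$$H_j(W_t,W_{t'})=\sum_{l\in\Lambda_j}e_l(X_t)\,Y_{t'}e_l'(X_{t'}).$$

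At a coarse level, each site averages $H_j$ over its own pairs $t\ne t'$. This is the leave-one-out statistic of Prakasa Rao (1995). We let $T_j$ be the mean of these $M$ averages.

At a fine level, let $U_{il}$ and $V_{il}$ be the averages of $e_l(X_t)$ and $Y_te_l'(X_t)$ at site $i$. Put
$$p=\min\left\{1,\frac q{\lambda^d\wedge n}\right\},\qquad 
m=\begin{cases}\min\{M,\lceil n^{-1}\lambda^{d+2\alpha}\log^3N\rceil\}&\text{in Model 1},\\ M&\text{in Model 2}.\end{cases}$$
By (2.3), $m\ge2$ and $mn\ge\lambda^{d+2}\log^3N$. Divide the sites into groups $G$ with $m\le|G|<2m$, and set
$$T_j=\sum_G\frac{1}{M(|G|-1)}\sum_{\substack{i,i'\in G\\ i\ne i'}}\ \sum_{l\in\Lambda_j}\frac{\chi_{i'l}}{p}\,U_{il}V_{i'l}. \tag{2.5}$$
The $\chi_{il}$ are Bernoulli($p$) variables taken from the seed. In Model 1 they are the same for all sites in a group and independent otherwise. In Model 2 they are all independent.

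Let $T_j^0$ be (2.5) with $\chi_{i'l}/p$ replaced by 1, and let $T_j^0=T_j$ at coarse levels. By orthonormality and $f\le L$,
$$EH_j^2(W_1,W_2)\le L\sum_{l\in\Lambda_j}\|Ye_l'(X)\|^2\le C\lambda^{d+2}.$$
Within each site or group, every observation occurs in the same number of pairs. Hoeffding's decomposition therefore gives
$$T_j^0=\delta_j+\frac1N\sum_{t=1}^N\Big\{\sum_{l\in\Lambda_j}[c_le_l(X_t)+a_lY_te_l'(X_t)]-2\delta_j\Big\}+\rho_j. \tag{2.6}$$
The degenerate terms of distinct unordered pairs are uncorrelated, so
$$\|\rho_j\|^2\le\frac{C\lambda^{d+2}}{Nn}\ \text{ (coarse)},\qquad \|\rho_j\|^2\le\frac{C\lambda^{d+2}}{Nmn}\le\frac{Cr^2}{\log^2N}\ \text{ (fine)}.$$
The coarse bounds grow geometrically and are at most $Cr^2$. Hence $\sum_j\|\rho_j\|\le Cr$.

We next bound the error caused by thinning at a fine level. Note that $(1-p)/p\le(\lambda^d\wedge n)/q$.

*Case (i): Model 1.* Let $\Gamma_{Gl}$ be the average of $U_{il}V_{i'l}$ over $i\ne i'$ in $G$. Hoeffding's decomposition, (2.1) and $\alpha\le\beta$ give
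$$E\Gamma_{Gl}^2\le C\Big(a_l^2+\frac1{mn}\Big)\Big(c_l^2+\frac{\lambda^2}{mn}\Big)\le C\lambda^2\Big(\lambda^{-2\alpha-d}+\frac1{mn}\Big)^2.$$
Moreover $N\wedge\lambda^{d+2\alpha}\le mn\le2\lambda^{d+2\alpha}\log^3N$. Conditioning on the data, we find
$$\begin{aligned}\|T_j-T_j^0\|^2&=\frac{1-p}p\sum_G\frac{|G|^2}{M^2}\sum_lE\Gamma_{Gl}^2\\
&\le C\,\frac{\lambda^d\wedge n}{Nq}\Big(mn\lambda^{2-4\alpha-d}+\frac{\lambda^{d+2}}{mn}\Big)
\le C\log^3N\,\frac{(\lambda^d\wedge n)w_1(\lambda)}{Nq}.\end{aligned} \tag{2.7}$$

*Case (ii): Model 2.* Let $U_l^{(i)}$ be the mean of $U_{i'l}$ over $i'\ne i$. It is independent of $V_{il}$. By (2.1) and (2.3), $EV_{il}^2\le C\lambda^2n^{-1}\log N$. Therefore
$$\begin{aligned}\|T_j-T_j^0\|^2&=\frac{1-p}{pM^2}\sum_{i,l}\|U_l^{(i)}\|^2\|V_{il}\|^2\\
&\le C\log N\,\frac{\lambda^d\wedge n}{Nq}\{\lambda^{2-2\beta}+w_2(\lambda)\}
\le C\log N\,\frac{1+(\lambda^d\wedge n)w_2(\lambda)}{Nq}.\end{aligned} \tag{2.8}$$
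The last step uses (A3).

By (2.4), both (2.7) and (2.8) are at most $Cr^2/\log^2N$. Summing over the levels and using (2.2) and (2.6), we obtain
$$\Big\|\hat\delta_N-\delta-\frac1N\sum_t\varphi_J(W_t)\Big\|\le Cr. \tag{2.9}$$
Here $\varphi_J$ is $2(P_Jh')(X)-2Y(P_Jf)'(X)$ minus its mean, and $P_J$ is the projection on the levels $j\le J$. Now $P_Jh'\to h'$ in $L^2$. Also $|(P_Jf)'-f'|\le C2^{-J(\beta-1)}$ by (2.1), and (A2) forces $\beta>1$. Hence
$$\|\varphi_J\|\le C,\qquad \|\varphi_J-\varphi\|\to0\quad\text{as }J\to\infty. \tag{2.10}$$

It remains to count bits. All the coarse levels together require one number from each site. At a fine level, site $i$ reports $(l,U_{il},V_{il})$ whenever $\chi_{il}=1$ and the support of $e_l$ contains one of its observations.

In Model 1 the centre can compute (2.5) from these reports. In Model 2, site $i$ reads the reports of the other sites, computes the sum of all terms of (2.5) that contain its own $U_{il}$, adds over the fine levels, and writes this one number in a second round. Evaluating a published pilot estimate in a second stage is an idea used by Butucea et al. (2023).

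A site has at most $C(\lambda^d\wedge n)$ candidate indices at a level, and they are selected independently with probability $p$. By Chernoff's bound it reports more than $Cq$ of them with probability at most $e^{-q}$. If this happens anywhere, or if some $|Y_t|>N^2$, the site concerned signals failure and the estimate is set to 0. This has probability at most $CN^{-3}$.

Otherwise all numbers and weights involved are bounded by a power of $N$. Rounding each transmitted number to $C\log N$ bits then changes $\hat\delta_N$ by at most $1/N$. Finally, truncate the estimate to a fixed interval containing all possible values of $\delta$ in its interior. These changes add at most $C/N$ to the root mean squared error and do not affect efficiency. The cost per site is at most $Cq\log^2N$ bits, or $C\log N$ bits if there are no fine levels.

**Theorem 1.** *Assume* (A1) *and* (A2), *and also* (A3) *if $s=2$. The following hold in Model $s$, with a single message from each site if $s=1$ and two rounds if $s=2$.*

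(a) *For every $b\ge1$, root mean squared error at most $Cr_s(b)$ is attained, uniformly over the class, with $Cb\log^7N$ bits per site.*

(b) *There is an efficient estimator using $C(1+b_s^*)\log^{10}N$ bits per site. In particular, $\sqrt N(\hat\delta_N-\delta)$ converges in law to the normal distribution with mean 0 and variance $E\varphi^2$.*

(c) *If $n/N^{(d+2)/(2\gamma)}\to\infty$, then $C\log N$ bits per site suffice for efficiency.*

**Proof.** For (a), take $r=r_s(b)$. At a fine level the first two entries of the minimum in (1.2) exceed $r^2$, so the third is at most $r^2$. Thus $q=b\log^5N$ satisfies (2.4), and (2.9) and (2.10) apply.

For (b), take $r=(N\log N)^{-1/2}$. At retained levels $\lambda^d\wedge n\le n_*\log N$ and $w_2(\lambda)\le N^{(d+2)/(2\gamma)-1}\log N$. Also
$$(\lambda^d\wedge n)\lambda^{2-2\alpha}\le(\lambda^d\wedge n)^{(d+2-2\alpha)/d}\le1+n_*^{(d+2-2\alpha)/d}\log N.$$
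So $q=(1+b_s^*)\log^8N$ satisfies (2.4), and efficiency follows from (2.9) and (2.10).

For (c), let $r\sqrt N\to0$ so slowly that there are no fine levels. ∎

## 3. Optimality of the estimators

We use the following standard properties of transcripts, with the seed held fixed. In both models, each event $\{\Pi=\pi\}$ is a product over the sites of conditions on their data. Independent data therefore remain independent given $\Pi$.

In Model 1, let $\Pi_i$ be the conversation of site $i$. Each event $\{\Pi_i=\pi\}$ is the product of a condition on the data of site $i$ and a condition on all other data. Moreover, $\Pi$ is determined by $\Pi_i$ and those other data.

The first lemma is a second moment counterpart of an inequality of Hadar et al. (2019) on the estimation of correlations. Conditioning the two sides in opposite orders is a familiar device in interactive information theory.

**Lemma 1.** *Let $\xi_1,\dots,\xi_K,\zeta_1,\dots,\zeta_K$ be independent. Let $\Pi$ take finitely many values, with $\xi$ and $\zeta$ independent given $\Pi$. Let $A_k=A_k(\xi_k)$ and $B_k=B_k(\zeta_k)$ be bounded and centred, and put*
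$$\hat A_k=E[A_k|\Pi,\xi_{<k}],\qquad \hat B_k=E[B_k|\Pi,\zeta_{>k}].$$
*Then, with $\langle A,B\rangle=\sum_kA_kB_k$,*
$$\|E[\langle A,B\rangle|\xi,\Pi]\|^2\le\sum_kE[\hat A_k^2B_k^2+A_k^2\hat B_k^2].$$

**Proof.** Put $Z_k=(A_k-\hat A_k)(B_k-\hat B_k)$. Given $\Pi$, expectations factor between $\xi$ and $\zeta$. The first factor of $Z_k$ is orthogonal to functions of $\xi_{<k}$, and the second to functions of $\zeta_{>k}$. Hence, for $k'\ne k$, $Z_k$ is orthogonal to both $Z_{k'}$ and $A_{k'}B_{k'}$. In the same way, $E[Z_kA_kB_k]=EZ_k^2$ and $E[Z_k|\xi,\Pi]=0$. Bessel's inequality gives
$$\|E[\langle A,B\rangle|\xi,\Pi]\|^2+\sum_kEZ_k^2\le\|\langle A,B\rangle\|^2=\sum_kEA_k^2B_k^2.$$
Given $\mathcal G=(\Pi,\xi_{<k},\zeta_{>k})$, the variables $A_k$ and $B_k$ are independent with means $\hat A_k$ and $\hat B_k$. Thus
$$E[Z_k^2|\mathcal G]=(E[A_k^2|\mathcal G]-\hat A_k^2)(E[B_k^2|\mathcal G]-\hat B_k^2)\ge E[A_k^2B_k^2-\hat A_k^2B_k^2-A_k^2\hat B_k^2\,|\,\mathcal G].$$
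Combining the two displays proves the lemma. ∎

Suppose further that $Ee^{tA_k}\le e^{Dt^2/2}$ for all $t$. By the variational formula for relative entropy, $\hat A_k^2$ is at most $2D$ times the divergence of the conditional law of $\xi_k$ from its unconditional law. The chain rule for mutual information then gives
$$\sum_kE\hat A_k^2\le2D\,I(\xi;\Pi). \tag{3.1}$$
If $Ee^{tB_k}\le e^{D't^2/2}$ for all $t$, and $K$, $|A_k|$ and $|B_k|$ are at most $N$, then $P(B_k^2>10D'\log N)\le2N^{-5}$. Consequently
$$\sum_kE\hat A_k^2B_k^2\le10D'\log N\sum_kE\hat A_k^2+2. \tag{3.2}$$
Both inequalities also hold with the two sides interchanged.

We now perturb $f$ and $h$ by correlated bumps, as is usual for bilinear functionals (Robins et al., 2009). Let $\lambda$ be a positive integer with $K=\lambda^d\le N$, and divide $[0,1]^d$ into $K$ equal cells. Fix a nonzero smooth $\phi$ supported in $(0,1)^d$ with $\int\phi=0$ and $|\phi|,|\phi'|\le1/4$. Let $\phi_k$ and $\psi_k$ be $\phi$ and $\phi'$ rescaled to cell $k$ without change of height, so that $\phi_k'=\lambda\psi_k$.

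Let $u_1,\dots,u_K$ be independent and uniform on $[-1/2,1/2]$. Take $\varepsilon=c_0\lambda^{-\alpha}$ and $0\le\theta\le c_0\lambda^{-\beta}$, where $c_0\le1$ is a small constant. Let $P_{u,\theta}$ have density
$$1+\sum_ku_k\{\varepsilon y\psi_k(x)+\theta\phi_k(x)\}$$
with respect to the uniform law on $[0,1]^d\times\{-1,1\}$.

Fix a smooth density $f_0$, supported in $[-2,2]^d$ and equal to $1/2$ on $[0,1]^d$. Under $P_*$ let $X$ have density $2f_0-1_{[0,1]^d}$ and let $Y$ be an independent fair sign. The law $(P_*+P_{u,\theta})/2$ has
$$f=f_0+\frac\theta2\sum_ku_k\phi_k,\qquad g=\sum_k\frac{\varepsilon u_k\psi_k}{1+\theta u_k\phi_k}.$$
It satisfies (A1) and (A2) if $c_0$ is small. By (1.1),
$$\delta=-\frac{\lambda\varepsilon\theta}2\int(\phi')^2\cdot\frac1K\sum_ku_k^2. \tag{3.3}$$

A site can turn a sample from $P_{u,\theta}$ into a sample from this mixture, so it suffices to study protocols applied to $P_{u,\theta}$. Let $F\in\{0,1\}$ be a function of the transcript and the seed, and let $\Psi(\theta)$ be its expectation, averaged over $u$. We shall bound $\dot\Psi=d\Psi/d\theta$.

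Fix $\theta$ and generate each observation as follows. Choose a uniform label $k$ and a type, A or B, with equal probabilities. Draw a sign $\sigma$ with mean $\varepsilon u_k$ for type A and $\eta u_k$ for type B. Then draw $(X,Y)$ in cell $k$, with density relative to the uniform law equal to
$$1+2\sigma\{y\psi_k+(\theta/\varepsilon)\phi_k\}\ \text{ (type A)},\qquad 1+2\sigma\phi_k\ \text{ (type B)}.$$
These are densities because $\theta\le\varepsilon$. The resulting law is $P_{u,\theta+\eta}$. Differentiating at $\eta=0$ gives
$$\dot\Psi(\theta)=E[FS],\qquad S=\sum_{i=1}^M\langle u,B_i\rangle, \tag{3.4}$$
where $B_{ik}$ is the sum of the type B signs with label $k$ at site $i$. From now on $\eta=0$, so these signs are fair and independent of $u$ and of the type A signs. In particular,
$$\dot\Psi^2\le ES^2\le N. \tag{3.5}$$

Condition on the seed, the labels, the types and the auxiliary uniform variables used to draw the observations. The protocol is then a deterministic protocol whose inputs are the signs. Define

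- $D_0$, the number of pairs of distinct observations sharing both a site and a label;
- $D_1$, the largest number of observations sharing a site and a label;
- $D_2$, the largest number sharing a label.

For later removal of the conditioning, note that counting pairs and binomial tail bounds give
$$ED_0\le\frac{Nn}K,\qquad \|D_1\|\le C\Big(1+\frac nK\Big)\log N,\qquad \|D_2\|\le C\frac NK\log N. \tag{3.6}$$

Put $\tau(v)=(1/4-v^2)/2$ and
$$A_{ik}=\tau(u_k)\sum\frac{\sigma}{1+\varepsilon u_k\sigma},$$
the sum being over the type A signs with label $k$ at site $i$. Given $u$, the terms of $A_{ik}$ are independent, centred and bounded by 1.

Let $O_{\mathcal I}$ denote the type A signs at a set $\mathcal I$ of sites. Given $O_{\mathcal I}$, the $u_k$ are independent, with densities proportional to $Q_k(v)=\prod(1+\varepsilon v\sigma)$, the product being over those signs with label $k$. The derivative of $\tau Q_k$ is $-vQ_k+\tau\,dQ_k/dv$, and it integrates to zero over $[-1/2,1/2]$. This is Stein's integration by parts, and it yields
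$$E[u_k|O_{\mathcal I}]=\varepsilon\sum_{i\in\mathcal I}E[A_{ik}|O_{\mathcal I}]. \tag{3.7}$$

*Case (i): Model 1.* Put $S_i=\langle u,B_i\rangle$. The $S_i$ are orthogonal, and they are independent given $(u,\Pi)$. Hence the variables $E[S_i|u,\Pi]$ are orthogonal, and
$$(E[FS])^2\le\sum_i\|E[S_i|u,\Pi]\|^2.$$
Fix $i$, put $\bar u=E[u|O_{\{i\}}]$, and write
$$S_i=\langle\bar u,B_i\rangle+\langle u-\bar u,B_i\rangle.$$
By (3.7), the second moment of the first term is at most $\varepsilon^2\sum_kEA_{ik}^2EB_{ik}^2$. These bounds sum over $i$ to at most $\varepsilon^2D_0$.

For the second term, condition on $O_{\{i\}}$. Let $\xi_k$ consist of $u_k$ and the signs with label $k$ at the other sites. Let $\zeta_k$ consist of the type B signs with label $k$ at site $i$. Lemma 1 applies with transcript $\Pi_i$, $A_k=u_k-\bar u_k$ and $B_k=B_{ik}$.

Here $|A_k|\le1$, and $\Pi_i$ has entropy at most $b$. By (3.1) and (3.2), the bound in Lemma 1 is at most $CD_1b\log N$. Since $(u,\Pi)$ is a function of $(\xi,\Pi_i)$, the same bound holds for the conditional expectation given $(u,\Pi)$. Thus
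$$(E[FS])^2\le C(\varepsilon^2D_0+D_1Mb\log N).$$
Now use (3.6) and $M(1+n/K)\le2N/(K\wedge n)$ to get
$$\dot\Psi^2\le C\Big\{\frac{\varepsilon^2Nn}K+\frac{Nb\log^2N}{K\wedge n}\Big\}. \tag{3.8}$$

*Case (ii): Model 2.* Both $F$ and the $B_i$ are functions of the signs. Applying (3.7) to the set of all sites, we get
$$E[FS]=\varepsilon E\Big[F\sum_{i,i'}\langle A_i,B_{i'}\rangle\Big].$$
Condition on $u$ from here on, so that all the signs are independent. The sum of the terms with $i=i'$ has second moment at most $D_0$.

The sum over $i\ne i'$ is four times the average, over all subsets $\mathcal I$ of the sites, of $\langle A,B\rangle$, where
$$A_k=\sum_{i\in\mathcal I}A_{ik},\qquad B_k=\sum_{i\notin\mathcal I}B_{ik}.$$
Fix $\mathcal I$. Apply Lemma 1 with $\xi_k$ and $\zeta_k$ the signs with label $k$ inside and outside $\mathcal I$.

Write $\xi_{ik}$ for the signs with label $k$ at site $i$. Since the sites are independent given $\Pi$,
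$$\hat A_k=\sum_{i\in\mathcal I}\hat A_{ik},\qquad \hat A_{ik}=E[A_{ik}|\Pi,\xi_{i,<k}].$$
For the same reason, $E[\hat A_{ik}\hat A_{i'k}]=E[A_{ik}A_{i'k}]=0$ when $i\ne i'$. We may therefore apply (3.1) to one site at a time:
$$\sum_kE\hat A_k^2=\sum_{i\in\mathcal I}\sum_kE\hat A_{ik}^2\le2D_1\sum_iI(\xi_{i\cdot};\Pi)\le2D_1Mb.$$
The last step holds because the sites are independent, so that the sum of the informations is at most the entropy of $\Pi$.

The same bound holds for $\sum_kE\hat B_k^2$. Lemma 1 and (3.2), with $D'=D_2$, now give
$$\|E[\langle A,B\rangle|\Pi]\|^2\le CD_1D_2Mb\log N.$$
Averaging over $\mathcal I$ and $u$, and using (3.6), we obtain
$$\dot\Psi^2\le C\frac{\varepsilon^2N}K\Big\{n+\frac{Nb\log^3N}{K\wedge n}\Big\}. \tag{3.9}$$

**Theorem 2.** *For the class defined by* (A1) *and* (A2), *and for $s=1,2$, the following hold with no restriction on the number of rounds.*

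(a) *For all $n\ge2$, $M\ge1$ and $b\ge1$,*
$$R_s(b)\ge c\,r_s(b\log^3N).$$

(b) *If $n=o(N^{(d+2)/(2\gamma)})$ and $b\log^3N=o(b_s^*)$ with $b\ge1$, then $\sqrt N\,R_s(b)\to\infty$.*

**Proof.** Suppose that $\dot\Psi^2\le\mathcal J$ for all $F$ and all admissible $\theta$. Take
$$\theta_*=\min\{c_0\lambda^{-\beta},\ \mathcal J^{-1/2}/12\},$$
so that $|\Psi(\theta_*)-\Psi(0)|\le1/12$.

The variable $K^{-1}\sum_ku_k^2$ lies in $[0,1/4]$ and has mean $1/12$. It is therefore at least $1/24$ with probability at least $1/6$. On this event (3.3) gives $|\delta|\ge2\Delta$ at $\theta_*$, where $\Delta=c\lambda\varepsilon\theta_*$. At $\theta=0$ we have $\delta=0$.

Let $\hat\delta$ be any estimator with $P(|\hat\delta-\delta|\ge\Delta)\le\kappa$ throughout the class, and take $F=1\{|\hat\delta|\ge\Delta\}$. Then $\Psi(0)\le\kappa$ and $\Psi(\theta_*)\ge(1-\kappa)/6$, which forces $\kappa\ge1/14$. Hence
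$$R_s^2(b)\ge c\min\{\lambda^{-2\gamma},\ \lambda^2\varepsilon^2/\mathcal J\}. \tag{3.10}$$

With $\lambda=1$ and (3.5), this gives $R_s^2(b)\ge c/N$. With (3.9), it gives in both models
$$R_s^2(b)\ge c\min\Big\{\lambda^{-2\gamma},\ \frac{\lambda^{d+2}}{Nn},\ \frac{(\lambda^d\wedge n)w_2(\lambda)}{Nb\log^3N}\Big\}.$$
In Model 1, (3.8) gives the same bound with $\lambda^{2-2\alpha}$ in place of $w_2(\lambda)$, and so also with their sum $w_1(\lambda)$.

These bounds hold for every integer $\lambda\le N^{1/(2\gamma)}$. Passing to real $\lambda$ changes only the constants, and larger $\lambda$ contribute at most $1/N$ to (1.2). This proves (a).

For (b), fix $0<t<1$. By passing to subsequences we may assume that one of the following holds.

- $b\log^3N=o(b_2^*)$. In this case take $\lambda=tN^{1/(2\gamma)}$.
- $s=1$ and $b\log^3N=o(n_*^{(d+2-2\alpha)/d})$. In this case $n_*\to\infty$, and we take $\lambda=tn_*^{1/d}$.

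Multiply the three entries of the minimum defining $r_s^2(b\log^3N)$ by $N$. In either case the first is at least $t^{-2\gamma}$, and the other two tend to infinity. Since $t$ is arbitrary, (b) follows from (a). ∎

## 4. Remarks

A protocol in which the sites write once and simultaneously belongs to Model 1. Under (A3), therefore, a board attains $r_1$ in one round and $r_2$ in two, and later rounds gain at most logarithmic factors. Over private lines, extra rounds never gain more than logarithmic factors. The improvement thus comes from each site being able to read what all the others have written.

The estimators of Powell et al. (1989) and Prakasa Rao (1995) first estimate $f$ and then average $Y\hat f'(X)$. Our two-round protocol works in the opposite order. It publishes a noisy estimate of the rougher function $h'$ and averages it over the $X_t$. The order is immaterial for pooled data. Here the usual order would replace $\lambda^{2-2\beta}$ in (2.8) by $\lambda^{2-2\alpha}$, and the gain would be lost.

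Applying Theorem 1(b) to each coordinate gives joint asymptotic normality of the vector of density-weighted average derivatives. In an index model this yields root-$N$ estimators of ratios of coefficients, provided the derivative in the denominator is nonzero. Theorem 2 concerns the whole class (A1)–(A2) and is not claimed for the index submodel.

When (A3) fails, we have shown only that the risk in Model 2 lies between $r_2$ and $r_1$, up to logarithmic factors. If in addition $n\ge N^{d/(2\gamma)}$, then $b_1^*\le2b_2^*$, so the number of bits needed for efficiency is still determined and the board gives no polynomial saving. For $\beta<1+d/2$ and smaller sites, we do not know the rate in Model 2. We have also left open the exact logarithmic factors and adaptation to unknown $\alpha$ and $\beta$.
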